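\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp exponential waiting times for coexistence, and the effect of overstocking, in a one-dimensional bistable Lotka--Volterra system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the competition-diffusion Lotka--Volterra system on an interval of length $L$, with competition coefficients $1<a<b$ and all other coefficients equal to one. The habitat is initially occupied by the weaker species alone, at carrying capacity. Nonnegative Dirichlet controls act at both ends. They are bounded by $1$ for the stronger species and by a fixed $M\ge1$ for the weaker one.

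We determine the exact exponential rate, as $L\to\infty$, of the minimal time needed to reach the coexistence state. With $\mu=\min\{1,\sqrt{a-1}\}$, this time is $e^{\mu L/2+o(L)}$ when $M=1$. When $M>1$, the rate is unchanged for $a\le5/4$ and drops to $\mu/(1+2\mu)$ for $a>5/4$. In the latter range, any fixed allowance for overstocking the resident makes it exponentially faster to establish its competitor alongside it. We also find the exponential rate of the time needed, on the way to coexistence, to reach any given fraction of the habitat.
\end{abstract}

\section{Problem formulation}

In this paper we ask how long it takes to bring two strongly competing populations to coexistence by acting only at the border of their habitat, and which of the constraints on the action is responsible for that time.

We use the model of Affili and Zuazua \cite{AZ}. The densities $y_1,y_2$ solve
\begin{equation}\label{lv}
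\begin{cases}
\partial_t y_1-\partial_{xx}y_1=y_1(1-y_1-ay_2), & x\in(0,L),\ t>0,\\
\partial_t y_2-\partial_{xx}y_2=y_2(1-by_1-y_2), & x\in(0,L),\ t>0,\\
(y_1,y_2)=(u_1,u_2), & x\in\{0,L\},\ t>0,\\
(y_1,y_2)=(0,1), & x\in(0,L),\ t=0.
\end{cases}
\end{equation}
Throughout the paper we assume $1<a<b$. Each species can then resist a small invasion by the other, and the first is the stronger one. We call it the \emph{invader}, and the second the \emph{resident}. The target is the unstable equilibrium
\[
w^*=(w_1^*,w_2^*)=\Big(\frac{a-1}{ab-1},\frac{b-1}{ab-1}\Big).
\]

Fix $M\in[1,\infty)$. A measurable control is \emph{admissible} if
\begin{equation}\label{constraints}
0\le u_1\le1,\qquad 0\le u_2\le M .
\end{equation}
The densities inherit these bounds. The constraints of \cite{AZ} correspond to $M=1$. If $M>1$, the resident may be held above its carrying capacity at the border, which we call \emph{overstocking}. The \emph{waiting time} is
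\[
T_{\min}(L)=\inf\{T>0:\ y(\cdot,T)\equiv w^*\text{ for some admissible control}\}.
\]

A travelling front crosses the habitat in a time proportional to $L$, so it is easy to let the invader in. The difficulty is that a large colony of invaders cannot be removed afterwards. The invader has to reach the centre without ever forming one.

\section{Main results}

\subsection{The waiting time}

Set
\[
\mu=\min\{1,\sqrt{a-1}\},\qquad
\gamma=\begin{cases}2\mu&\text{if }M=1,\\ \min\{1,2\mu\}&\text{if }M>1,\end{cases}
\qquad \alpha^*=\frac{\mu}{\gamma+2\mu}.
\]

\begin{theorem}\label{thm:time}
Let $1<a<b$ and $1\le M<\infty$. Then $T_{\min}(L)$ is finite for all large $L$, and
\[
\lim_{L\to\infty}\frac{\log T_{\min}(L)}{L}=\gamma\alpha^*=\frac{\gamma\mu}{\gamma+2\mu}.
\]
Explicitly, the limit takes the following values:
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|ccc}
 & 1<a\le 5/4 & 5/4<a<2 & a\ge2\\ \hline
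M=1 & \dfrac{\sqrt{a-1}}2 & \dfrac{\sqrt{a-1}}2 & \dfrac12\\
M>1 & \dfrac{\sqrt{a-1}}2 & \dfrac{\sqrt{a-1}}{1+2\sqrt{a-1}} & \dfrac13
\end{array}
\]
\end{theorem}

\begin{remark}
The rate does not depend on $b$, and it depends on $M$ only through whether $M=1$. Adding residents can only lower the density of the invader, and the target has fewer residents than the initial state. Nevertheless, for $a>5/4$, the upper bound $u_2\le1$ costs an exponentially large factor in time.
\end{remark}

\begin{remark}
The following picture, which the proofs do not rely on, explains the formula. The invader enters as a pulse at the threshold between extinction and invasion. Removing the tail of a pulse at depth $d$ pushes it inwards at speed $e^{-2\mu d}$. An excess of residents pushes it at speed $e^{-d}$. The two pulses coming from opposite ends attract each other at speed $e^{-\mu(L-2d)}$. The motion is slowest when $\gamma d=\mu(L-2d)$, that is, at $d=\alpha^*L$.
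\end{remark}

\subsection{Depth of penetration}

The lower bound comes from an estimate that holds for every control that avoids a takeover by the invader.

\begin{theorem}\label{thm:decay}
Let $1<a<b$, $1\le M<\infty$, $\vartheta\in(0,1)$, $0<\nu<\mu$ and $0<\beta\le2\nu$. If $M>1$, assume also $\beta<1$. There is $C$, independent of $L$, $T$ and the admissible control, with the following property. If
\[
1\le T\le C^{-1}\exp\Big(\frac{\beta\nu}{\beta+2\nu}L\Big)
\]
and $y_1(\cdot,T')\le\vartheta$ in $(0,L)$ at some time $T'\ge T$, then
\[
y_1(x,t)+|1-y_2(x,t)|\le C\,T^{\nu/\beta}e^{-\nu\min\{x,L-x\}}\qquad\text{for }x\in(0,L),\ t\in[0,T].
\]
\end{theorem}

In this range of times, such a control is therefore felt only up to a depth of about $\gamma^{-1}\log T$. This is sharp in the following sense. For $\alpha\in(0,1/2]$, let $T_\alpha(L)$ be the infimum of the times $T$ for which some admissible control gives $y_1(\alpha L,T)\ge w_1^*$ and $y(\cdot,T')\equiv w^*$ at some $T'\ge T$.

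\begin{theorem}\label{thm:depth}
Let $1<a<b$, $1\le M<\infty$ and $\alpha\in(0,1/2]$. Then
\[
\lim_{L\to\infty}\frac{\log T_\alpha(L)}{L}=\gamma\min\{\alpha,\alpha^*\}.
\]
\end{theorem}

\begin{remark}
The delay is not caused by asking for exact controllability. By Theorem \ref{thm:decay}, the lower bound of Theorem \ref{thm:time} also holds for the time needed to bring $y_1$ uniformly within $\frac12\min\{w_1^*,1-w_1^*\}$ of $w_1^*$.
\end{remark}

\section{State of the art}

Affili and Zuazua \cite{AZ} studied the controllability of this system to its constant states, and the barriers that obstruct it. Their simulations suggest that $w^*$ can be reached from $(0,1)$. We do not assume this, since our upper bound constructs the controls. Weak competition is treated in \cite{SZ}.

That constraints create a positive waiting time was shown for the heat equation in \cite{LTZ}, for semilinear equations in \cite{PZ}, and for linear systems in \cite{LM}. For the scalar bistable equation, the unstable state is reached in \cite{PTZ,RZ} by following a path of steady states, an idea that goes back to \cite{CT}. These are the closest works. They do not determine the growth rate of the time with the size of the domain. The three regimes of Theorem \ref{thm:time} come from the two different decay rates, $\sqrt{a-1}$ and $1$, of the system at $(0,1)$, whereas a scalar equation has only one.

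Several of our tools are borrowed. Exponentially slow motion of layers and pulses is classical for uncontrolled equations \cite{CP,Ei}. That theory concerns solutions close to a superposition of known profiles, while our lower bound must cover all controls. We therefore use parabolic reflection, as in \cite{Jones,Pol}, but about a slowly drifting point. Lemma \ref{lem:bump} is a construction in the style of Fife and McLeod \cite{FM}. Branches of positive steady states were studied through comparison and bifurcation arguments by Kan-on, see \cite{Kanon}; we prove the facts we need. Lemma \ref{lem:inverse} follows the usual Lyapunov--Schmidt treatment of multi-pulse solutions. Lemma \ref{lem:track} refines the quasi-static method of \cite{CT} by an expansion in time derivatives, akin to that of \cite{LMR}.

\section{Proofs}

\subsection{Preliminaries}

\noindent\textbf{Cooperative form.}
We work with $v=(y_1,1-y_2)$, which solves
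\begin{equation}\label{coop}
v_t=v_{xx}+f(v),\qquad f(v)=\big(v_1(1-a-v_1+av_2),\ (1-v_2)(bv_1-v_2)\big).
\end{equation}
States and controls take values in $\mathcal K=[0,1]\times[1-M,1]$. The initial state is $\zero=(0,0)$, and the target is $v^*=(w_1^*,1-w_2^*)$. We write $\one=(1,1)$ and $|v|=|v_1|+|v_2|$. Inequalities are componentwise, and $\ll$ means strict inequality in both components. The system is cooperative in $\{v_1\ge0,\ v_2\le1\}$, so the comparison principle holds there.

We have $f(v+h)=f(v)+Df(v)h+B(h,h)$, with $B$ symmetric and
\[
B(h,h)=\big(h_1(ah_2-h_1),\ h_2(h_2-bh_1)\big).
\]
For a steady state $V$, put $\Lin_Vh=h''+Df(V)h$. The zeros of $f$ in $[0,1]^2$ are $\zero$, $\one$, $(0,1)$ and $v^*$, and
\[
\sigma^*:=|v^*|=1-\frac{b-a}{ab-1}<1 .
\]
The matrix
\[
J=-Df(\zero)=\begin{pmatrix}a-1&0\\-b&1\end{pmatrix}
\]
has eigenvalues $\mu_1^2,\mu_2^2$, where $\mu_1=\sqrt{a-1}$ and $\mu_2=1$. The matrix $Df(v^*)$ has positive off-diagonal entries and negative determinant. It thus has an eigenvalue $\kappa>0$ with right and left eigenvectors $\ee,\ee^*\gg\zero$. We take $|\ee|=1$.

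For small $s>0$ we have $f(v^*-s\ee)\ll\zero$, so the solution of $\dot v=f(v)$ issued from this point decreases to $\zero$. By comparison,
\begin{equation}\label{basin}
\text{a solution on $\R\times(-\infty,t_0]$ with $\zero\le v\le v^*-s\ee$ for some $s>0$ is zero.}
\end{equation}

\medskip\noindent\textbf{A subsolution.}
For $1<a<b$ there is a monotone front along which the first species invades \cite{Gardner,GL}; see also \cite[Section 6.1]{AZ}. In our variables, there are $c_*>0$ and $Y$ with
\[
Y''+f(Y)=c_*Y',\qquad Y'\gg\zero,\qquad Y(-\infty)=\zero,\qquad Y(+\infty)=\one .
\]

\begin{lemma}\label{lem:bump}
For $\vartheta\in(0,1)$ there are $r_0,s_0>0$ and a bounded continuous $\Phi:\R\to\R^2$ such that
\[
\Phi_1\ge0,\qquad \Phi\le(1-s_0)\one,\qquad\Phi(0)\gg\vartheta\one,\qquad\Phi(x)\le(0,-s_0)\ \text{ for }|x|\ge r_0,
\]
and $\Phi(x+ct)$ is a generalised subsolution of \eqref{coop} for all small $c\ge0$.
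\end{lemma}

\begin{proof}
The matrices $Df(\zero)$ and $Df(\one)$ are triangular with negative diagonal. So there are $p^0,p^1\gg\zero$ with $Df(\zero)p^0\ll\zero$ and $Df(\one)p^1\ll\zero$. Let $\Pi\gg\zero$ be smooth, equal to $p^0$ for $x\le-1$ and to $p^1$ for $x\ge1$. For $\Psi=Y-s\Pi$,
\[
\Psi''+f(\Psi)=c_*Y'-s\big(\Pi''+Df(Y)\Pi\big)+O(s^2)\ge c's\one\quad\text{on }\R
\]
for some $c'>0$ and all small $s>0$. Indeed, the second term gives this outside a fixed compact set, and the first gives it inside.

Since $\Psi\to\one-sp^1$ in $C^2$ at $+\infty$, we can modify $\Psi$ to equal this constant on a half-line, keeping the inequality with $c's/2$. Translate a point of that half-line to the origin and reflect, so that $\Psi$ is even. Then $\Phi=(\max\{\Psi_1,0\},\Psi_2)$ has the stated properties, because $f_1(0,\cdot)=0$ and $f_2$ is nondecreasing in $v_1$.
\end{proof}

\noindent\textbf{Local controllability.}
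We use the following estimate from \cite{DZZ}. On a fixed interval, with Dirichlet conditions and a fixed observation subinterval $\mathcal O$, solutions of $\varphi_t=\varphi_{xx}+\mathsf A(x,t)\varphi$ with a bounded matrix $\mathsf A$ satisfy
\begin{equation}\label{obs}
\|\varphi(\tau)\|_{L^2}^2\le e^{C(1+1/\tau+\tau\|\mathsf A\|_\infty+\|\mathsf A\|_\infty^{2/3})}\int_0^\tau\!\!\int_{\mathcal O}|\varphi|^2 .
\end{equation}

\begin{lemma}\label{lem:local}
There is $C$ with the following property. Let $L\ge1$, let $I$ be a compact interval with $L\le|I|\le5L$, and let $\bar v$ be a continuous solution of \eqref{coop} on $I\times[0,1]$ with $|\bar v|\le4$. If $v^0$ is continuous and $\eta:=\|v^0-\bar v(0)\|_\infty\le e^{-CL^2}$, there is a continuous solution $v$ with
\[
v(0)=v^0,\qquad v(1)=\bar v(1),\qquad |v-\bar v|\le e^{CL^2}\eta .
\]
\end{lemma}

\begin{proof}
Let $I'$ be the concentric interval of length $3|I|$, and let $\mathcal O$ be a component of $I'\setminus I$. Extend $v^0-\bar v(0)$ continuously, with the same norm and compact support in $I'$. For $w$ in the unit ball of $C(I\times[0,1])$, consider the Dirichlet problem on $I'$ with this initial datum for
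\[
h_t=h_{xx}+1_I\big(Df(\bar v)h+B(w,h)\big)+1_{\mathcal O}\,g .
\]
Rescaling $I'$ to unit length gives $\tau\asymp L^{-2}$ and $\|\mathsf A\|_\infty\le CL^2$ in \eqref{obs}. By duality, some $g$ with $\|g\|_{L^2}\le e^{CL^2}\eta$ gives $h(1)=0$. The heat semigroup maps $L^2$ to $L^\infty$ with norm at most $Ct^{-1/4}$, so $\|h\|_\infty\le C(\eta+\|g\|_{L^2})$.

Associate with $w$ the set of restrictions to $I$ of all such $h$. This map has nonempty convex values, closed graph and relatively compact range. After enlarging $C$ in the hypothesis, it preserves the unit ball. Kakutani's theorem gives a fixed point $h$, and we take $v=\bar v+h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:decay}}

Extend each controlled trajectory by $\zero$ for $t<0$. Two bounds hold for every admissible control. First, comparison with the logistic equation gives
\begin{equation}\label{neg}
v_2\ge-(M-1)\big(e^{-x}+e^{-(L-x)}\big).
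\end{equation}
Second, $n=y_1+y_2$ satisfies $n_t-n_{xx}\ge n(1-bn)$. Comparing with $\frac3{4b}\cos\frac{x-x_0}2$ on $|x-x_0|\le\pi$, we obtain $n\ge\frac3{4b}$ on $[\pi,L-\pi]$.

A \emph{deep limit} is a locally uniform limit on $\R\times(-\infty,0]$ of translates $v^j(x_j+\cdot,t_j+\cdot)$ of trajectories, where the distance from $x_j$ to $\{0,L_j\}$ tends to infinity. By interior estimates, such limits exist along subsequences, with convergence of the derivatives. They solve \eqref{coop}, take values in $[0,1]^2$, and satisfy $y_1+y_2\ge\frac3{4b}$.

\begin{lemma}\label{lem:deep}
Let $v$ be a deep limit.
\begin{enumerate}
\item Either $v\equiv\zero$, or $v\gg\zero$ everywhere.
\item Suppose that $v_1^j(\cdot,T_j')\le\vartheta$ for some $T_j'\ge t_j$, that $v_x\le\zero$, and that $v\to\zero$ as $x\to+\infty$ uniformly in $t$. Then $v\equiv\zero$.
\end{enumerate}
\end{lemma}

\begin{proof}
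1. If a component vanishes at some point at time $t_0$, it vanishes for all $t\le t_0$ by the strong maximum principle. If this component is $v_2$, its equation forces $v_1=0$. If it is $v_1$, then $y_2\ge\frac3{4b}$ is an ancient solution of the logistic equation, so $y_2=1$. In both cases $v=\zero$ for $t\le t_0$, and then for all times by uniqueness.

2. The function $v^-(t)=v(-\infty,t)$ solves $\dot v=f(v)$. The conditions $\dot v\ge\zero$ and $\dot v\le\zero$ are each preserved forwards in time. So, for all very negative $t$, either one of them holds or the components of $\dot v^-$ have fixed opposite signs. Hence $v^-$ tends to a zero of $f$ as $t\to-\infty$.

This zero is not $(0,1)$, because $y_1+y_2\ge\frac3{4b}$. If it were $\one$, then for large $j$, at some time before $t_j$, $v^j$ would lie above a translate of $\Phi$ on a window of length $2r_0$ far from the boundary. By \eqref{neg} and comparison on that window, it would stay above it. This contradicts $v_1^j(\cdot,T_j')\le\vartheta$. So the zero is $\zero$ or $v^*$, and for each $s>0$ there is $t_s$ with $v\le v^*+\frac s2\ee$ for $t\le t_s$.

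Fix $x_0\in\R$ and $t_0\le t_s$. Put $\xi=x-x_0-\frac{\sqrt\kappa}4(t_0-t)$, and on the moving window $|\xi|\le\pi/\sqrt\kappa$ define
\[
\bar v=v^*-s\big(\tfrac12+\cos(\sqrt\kappa\,\xi)\big)\ee .
\]
For a fixed small $s$,
\[
\bar v_t-\bar v_{xx}-f(\bar v)=s\kappa\big(\tfrac12+\tfrac14\sin(\sqrt\kappa\,\xi)\big)\ee+O(s^2)\ge\zero .
\]
At the ends of the window, $\bar v=v^*+\frac s2\ee\ge v$. At very negative times the window lies far to the right, and $v\le\bar v$ on it. Therefore $v(x_0,t_0)\le v^*-\frac32s\ee$. We conclude by \eqref{basin} and part 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}]
\emph{Step 1. Constants and continuity argument.}
Take $p=(p_1,1)$ with $0<4bMp_1<1-\nu^2$. There are small $\delta,c_0>0$ such that, for $w\in[-2\delta,2\delta]\times[-3M,2\delta]$,
\begin{equation}\label{stable}
Df(w)p\le-\nu^2p-c_0\one,\qquad\text{and}\qquad\partial_2f_2(w)\le-\beta^2\ \text{ if }M>1 .
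\end{equation}
We shall choose large constants $R$, $A$, $\lambda_0$, in this order. Put
\[
\lambda=\lambda_0+\beta^{-1}\log T,\qquad\eta=Ae^{-\beta\lambda},\qquad x_\lambda=\lambda\Big(1+\frac\beta{2\nu}\Big)-1 .
\]
Then $x_\lambda\le2\lambda-1$, and the restriction on $T$ ensures $x_\lambda\le L/2$. Assume that, for some $t_1\in[0,T]$,
\begin{equation}\label{H}
v\le\delta p\quad\text{on }[\lambda+R,L-\lambda-R]\times(-\infty,t_1].
\end{equation}
We will improve $\delta p$ to $\delta p/4$. By continuity, \eqref{H} then holds with $t_1=T$.

By \eqref{stable}, the function $\delta(e^{-\nu(x-\lambda-R)}+e^{-\nu(L-\lambda-R-x)})p$ is a supersolution on the interval in \eqref{H}. Together with \eqref{neg} and interior estimates, this gives
\begin{equation}\label{tail}
|v|+|v_x|\le C_1e^{-\nu(x-\lambda-R)}\qquad\text{for }1\le x\le L/2,\ t\le t_1,
\end{equation}
with $C_1$ independent of $R$, $A$ and $\lambda_0$. For $t_1=T$, this inequality and its mirror image prove the theorem.

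We now fix $R$ so that the following implication holds for all trajectories in the statement. If $x_0\in[R,L-R]$ and
\begin{equation}\label{liou}
v_x\le R^{-1}\one,\quad|v|\le C_1e^{-\nu(x-x_0)}\qquad\text{for }|x-x_0|\le R-1,\ t\le t_1,
\end{equation}
then $v(x_0,t)\le\delta p/4$ for $t\le t_1$. Such an $R$ exists, since counterexamples with $R\to\infty$ would give a deep limit contradicting Lemma \ref{lem:deep}(2).

\medskip
\emph{Step 2. Reflection about a drifting point.} Set
\[
\tilde v=v+2(M-1)e^{-\beta x}(0,1),\qquad V=\tilde v-\eta e^{\nu(x-\lambda)}p .
\]
By \eqref{neg}, $\tilde v\ge\zero$ for $x\le L/2$. On the compact set
\[
0\le t\le t_1,\qquad m\ge\lambda+t/T,\qquad\xi\ge0,\qquad m+\xi\le x_\lambda,
\]
where $m-\xi\ge1$, define $W=V(m-\xi,t)-V(m+\xi,t)$. We claim that
\begin{equation}\label{claim}
W/(2\xi)\gg\zero,
\end{equation}
the quotient being extended continuously by $-V_x(m,t)$ at $\xi=0$. Note that
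\[
W=v(m-\xi,t)-v(m+\xi,t)+E,\qquad E=\delta_1p+\delta_2(0,1),
\]
where
\[
\delta_1=2\eta e^{\nu(m-\lambda)}\sinh(\nu\xi),\qquad\delta_2=4(M-1)e^{-\beta m}\sinh(\beta\xi).
\]
Since $\beta\le2\nu$, we have $\delta_2\le4MA^{-1}e^{\nu\xi}\delta_1$. Also $\delta_1\le Ae^{-\beta\lambda/2}\le\delta$ for large $\lambda_0$.

The claim holds at $t=0$. It also holds where $m+\xi=x_\lambda$, if $A$ is large. Indeed, on $[x_\lambda-1,x_\lambda]$ we have $|\tilde v|+|\tilde v_x|\le C(R)e^{-\beta\lambda/2}$, while $\eta e^{\nu(x-\lambda)}\asymp Ae^{-\beta\lambda/2}$. So $V_x\ll\zero$ there, and $\tilde v\ge\zero$ gives $V(x)\gg V(x_\lambda)$ for $x\le x_\lambda-1$.

Suppose that \eqref{claim} first fails at time $t_0>0$, at a point $(m,\xi_0)$, in the component $k$. Then $m+\xi_0<x_\lambda$.

\smallskip
\emph{Case 1: $v(m+\xi_0,t_0)\le\delta p$.} Keep $m$ fixed and write $v^\pm=v(m\pm\xi,t)$. For $t\le t_0$ we have $v^-=v^+-E+W$ with $W\ge\zero$. Lowering first the other component and then the $k$-th one, we find $f_k(v^-)\ge f_k(v^+-E)-CW_k$. Near $(\xi_0,t_0)$, the segment from $v^+-E$ to $v^+$ lies in the box where \eqref{stable} holds. Since $\partial_2f_1(w)=aw_1$, we obtain
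\[
(\partial_t-\partial_{\xi\xi}+C)W_k\ge\big(f(v^+-E)-f(v^+)-E_{\xi\xi}\big)_k\ge c_0\delta_1-av_1^+\delta_2 .
\]
By \eqref{tail}, $v_1^+\le C_1e^{\nu R}e^{-\nu\xi}$, so the right-hand side is nonnegative for large $A$. The strong maximum principle if $\xi_0>0$, and Hopf's lemma if $\xi_0=0$, give a contradiction.

\smallskip
\emph{Case 2: $v(m+\xi_0,t_0)\not\le\delta p$.} Then $m+\xi_0<\lambda+R$ by \eqref{H}. In this case constants may depend on $R$, but not on $\lambda_0$, $T$ or $L$. By Lemma \ref{lem:deep}(1) and compactness, there is $c_1>0$ such that, for large $\lambda_0$,
\[
v\ge c_1\one\quad\text{on }[\lambda,\lambda+R+1]\times[t_0-1,t_0].
\]
In particular $t_0>1$. Choose $R_1>R+2$ with $C_1e^{-\nu(R_1-1-R)}\le c_1/2$, and take $\lambda_0$ so large that $\lambda+R+R_1\le x_\lambda$.

Put $m(t)=m-(t_0-t)/T\ge\lambda+t/T$. On $[0,R_1]\times[t_0-1,t_0]$, let now $v^\pm=v(m(t)\pm\xi,t)$ and $w=v^--v^+$. Then
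\[
w_t-w_{\xi\xi}+\tfrac1Tw_\xi=f(v^-)-f(v^+)-\tfrac2Tv_x(m(t)+\xi,t).
\]
The non-strict form of \eqref{claim} holds up to $t_0$. It gives $w\ge-C\eta\one$ and $v_x(m(t)+\xi,t)\le C\eta\one$. By cooperativity,
\[
\big(\partial_t-\partial_{\xi\xi}+\tfrac1T\partial_\xi+C_2\big)w_k\ge\tfrac2T\psi-C\eta,\qquad\psi:=\big(-\partial_xv_k(m(t)+\xi,t)\big)_+ .
\]
Moreover, $w_k(0,t)=0$ and
\[
\int_1^{R_1-1}\psi\,d\xi\ge v_k(m(t)+1,t)-v_k(m(t)+R_1-1,t)\ge c_1/2 .
\]
The Dirichlet Green function of this operator on $(0,R_1)$ is at least $c\,\xi$ for $\xi\le R$, sources in $[1,R_1-1]$ and time lags in $[\frac12,1]$, uniformly in $T\ge1$. By the boundary gradient estimate, the errors $-C\eta$ in the source, in the initial datum and at $\xi=R_1$ contribute at least $-C\eta\xi$ at time $t_0$. Hence
\[
w_k(\xi,t_0)\ge\Big(\frac cT-C\eta\Big)\xi\qquad\text{for }0\le\xi\le R .
\]
Since $T\eta=Ae^{-\beta\lambda_0}$, this is nonnegative for large $\lambda_0$. Then $W_k/(2\xi)\ge\nu\eta p_k>0$ at $(m,\xi_0,t_0)$, a contradiction. This proves \eqref{claim}.

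\medskip
\emph{Step 3. Conclusion.} Taking $\xi=0$ in \eqref{claim} gives $v_x\le C(R)\eta\one\le R^{-1}\one$ on $[\lambda+1,\lambda+2R]$, for large $\lambda_0$. So \eqref{liou} holds at $x_0=\lambda+R$, and $v\le\delta p/4$ there. By symmetry the same is true at $L-\lambda-R$. The constant $\delta p/4$ is a supersolution, so it bounds $v$ in between.
\end{proof}

\subsection{A path of periodic steady states}

Let $V$ be a steady state with values in $(0,1)^2$, and let $y=(V_1,1-V_2)$ be its densities. To a function $h$ we associate
\[
\rho=\Big(\frac{h_1}{y_1},-\frac{h_2}{y_2}\Big),\qquad q_k=y_k^2\rho_k' .
\]
If $V+h$ is another such steady state, with densities $\tilde y$, a direct computation gives
\begin{equation}\label{cone}
\rho_k'=\frac{q_k}{y_k^2},\qquad q_1'=y_1\tilde y_1(y_1\rho_1+ay_2\rho_2),\qquad q_2'=y_2\tilde y_2(by_1\rho_1+y_2\rho_2).
\end{equation}
If instead $\Lin_Vh=0$, the same equations hold with $\tilde y=y$.

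We say that $h$ is \emph{in the cone} at a point if $(\rho,q)$ is nonnegative and nonzero there, and \emph{strictly} so if all four entries are positive. By \eqref{cone}, once a solution is in the cone, all four entries are positive and increasing to the right. If $y$ and $\tilde y$ are periodic, they grow exponentially. Consequently:
\begin{equation}\label{nocone}
\begin{gathered}
\text{if $y,\tilde y$ are periodic and $h$ grows at most linearly,}\\
\text{then neither $h$ nor $-h$ is in the cone at any point.}
\end{gathered}
\end{equation}
In particular, the values at $0$ of two distinct even periodic steady states in $(0,1)^2$ are strictly ordered.

\begin{lemma}\label{lem:halfline}
Let $V:\R\to[0,1]^2$ be a nonconstant steady state with $|V|\le1$ at some point. Then $V$ takes values in $(0,1)^2$, and it is not nondecreasing on any half-line $[x_0,\infty)$.
\end{lemma}

\begin{proof}
If one density vanishes somewhere, it vanishes identically. The other is then bounded and concave, hence constant. So both are positive, and the equations exclude a maximum equal to $1$.

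Suppose that $V'\ge\zero$ on $[x_0,\infty)$. Then $V'\gg\zero$ on $(x_0,\infty)$ by the strong maximum principle, and $V(+\infty)\in\{v^*,\one\}$. In the first case, $g=\ee^*\cdot V'>0$ solves $g''+(\kappa+o(1))g=0$, which contradicts Sturm's theorem. In the second case, take $\vartheta=1/2$ in Lemma \ref{lem:bump}. For all large $z$ we have $V\ge\Phi(\cdot-z)$, and hence $V\ge\Phi(\cdot-z+ct)$ for all $t\ge0$. So $V\ge\Phi(0)$ everywhere, which contradicts $|V|\le1$ at some point.
\end{proof}

\begin{proposition}\label{prop:path}
There are even steady states $S^\sigma:\R\to(0,1)^2$ of period $2\ell(\sigma)>0$, with $S^\sigma$ and $\ell$ smooth in $\sigma\in(0,\sigma^*]$, such that $|S^\sigma(0)|=\sigma$ and $S^{\sigma^*}\equiv v^*$. For $\sigma<\sigma^*$, we have $(S^\sigma)'\gg\zero$ on $(0,\ell)$ and $S^\sigma(\ell)\gg v^*$.
\end{proposition}

\begin{proof}
Put $s=\sigma^*-\sigma$ and $V=v^*+sH$, where
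\[
H''+Df(v^*)H+sB(H,H)=0,\qquad H(0)=-\ee+z(1,-1),\qquad H'(0)=\zero .
\]
Call $(s,z,\ell)$ \emph{good} if $H'(\ell)=\zero$, $H'\gg\zero$ on $(0,\ell)$, and $V$ takes values in $(0,1)^2$. The triple $(0,0,\pi/\sqrt\kappa)$ is good.

At a good triple, $\Lin_VH'=0$, and Hopf's lemma gives $H''(0)\gg\zero\gg H''(\ell)$. The solution $\partial_zH$ of the linearised equation is in the cone at $0$. Since $V'(\ell)=\zero$, the components of $\partial_zH'(\ell)$ have strictly opposite signs. The Jacobian of $H'(\ell)$ in $(z,\ell)$ is therefore invertible, and good triples continue smoothly in $s$. By \eqref{nocone}, there is at most one for each $s>0$.

It remains to show that the set of $s\in(0,\sigma^*)$ having a good triple is relatively closed. Let $s_n\to s$, with $V_n\to V$ locally and $\ell_n\to\ell\in[0,\infty]$. Since $0<|V(0)|<\sigma^*$, we have $V''(0)\ne\zero$. So $V$ is nonconstant, and $\ell>0$ by Rolle's theorem. Lemma \ref{lem:halfline} gives $\ell<\infty$ and values in $(0,1)^2$, and the strong maximum principle gives $V'\gg\zero$ on $(0,\ell)$.

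Finally, $S^\sigma(\ell)$ and $v^*$ are strictly ordered by \eqref{nocone}, and \eqref{basin} excludes $S^\sigma(\ell)\ll v^*$.
\end{proof}

We write $S=S^\sigma$. Its \emph{peaks} are the points $x_m=(2m+1)\ell$, and its \emph{troughs} are the points $2m\ell$. Let $r(x)$ be the distance from $x$ to the peaks. A \emph{pulse} is an even steady state $U:\R\to(0,1)^2$ that decreases to $\zero$ on $(0,\infty)$. By Hopf's lemma, $U''(0)\ll\zero$.

From now on we fix a small $\eps>0$. The constants $C,c$ and a small threshold $\sigma_0$ may depend on $\eps$.

\begin{lemma}\label{lem:shape}
As $\sigma\to0$, we have $\ell\to\infty$, and every sequence has a subsequence along which $S(\ell+\cdot)$ converges locally to a pulse. For $\sigma\le\sigma_0$, we have $S\le(1-c)\one$ and
\begin{equation}\label{shape}
S_k\ge ce^{-(\mu_k+\eps)r},\qquad S_1\le Ce^{-(\mu_1-\eps)r},\qquad|S|+|S'|\le Ce^{-(\mu-\eps)r}.
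\end{equation}
If $a<2$, then also $cS_1\le S_2\le CS_1$.
\end{lemma}

\begin{proof}
Choose $z\in(0,\ell)$ with $|S(z)|=\sigma^*/2$. By continuous dependence, $z\to\infty$ as $\sigma\to0$. Any limit of $S(z+\cdot)$ is nonconstant and tends to $\zero$ at $-\infty$. By Lemma \ref{lem:halfline}, $\ell-z$ stays bounded. This proves the first assertion and the bound $S\le(1-c)\one$.

Given a small $\delta$, there is thus $r_1$ such that, for small $\sigma$, $|S|\le\delta$ where $r\ge r_1$ and $S\ge c\one$ where $r\le r_1$. On $|x|\le\ell-r_1$,
\[
S_1''=(\mu_1^2+O(\delta))S_1,\qquad(1-\delta)S_2-bS_1\le S_2''\le S_2 .
\]
As $S'(0)=\zero$, we get $S_k'/S_k\le\mu_k+\eps$ on $[0,\ell-r_1]$, which gives the lower bounds. The upper bounds follow by comparing $S_1$ with a multiple of $\cosh((\mu_1-\eps)x)$, and then $S_2$ with a multiple of $\cosh((\mu-\eps)x)$.

On the same interval, $w=S_2-\tau S_1$ satisfies
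\[
-w''+(1-S_2)w=S_1\big(b-\tau(2-a)+O((1+\tau)\delta)\big).
\]
If $a<2$, the maximum principle gives $w\ge0$ for small $\tau>0$, and $w\le0$ for large $\tau$.
\end{proof}

\subsection{The linearised equation}

Call a function \emph{tempered} at $+\infty$ or $-\infty$ if it is $O(e^{(\mu-\eps)|x|})$ there. The solutions of $\Lin_\zero h=0$ tempered at $-\infty$ are the functions $e^{x\sqrt J}h(0)$. Likewise, by exponential dichotomy, the solutions of $\Lin_Uh=0$ tempered at one end form a two-dimensional space, and they decay at that end.

\begin{lemma}\label{lem:pulse}
Let $U$ be a pulse. The solutions of $\Lin_Uh=0$ tempered at $-\infty$ are spanned by $U'$ and a solution $\zeta_U$ with the following property: for every solution $h$ tempered at $+\infty$, the sum $\zeta_U+h$ is strictly in the cone for large $x$. The solutions tempered at both ends are the multiples of $U'$.
\end{lemma}

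\begin{proof}
Take solutions in the cone at $-n$, normalise them at $0$, and let $n\to\infty$. A limit $\zeta_U$ is strictly in the cone everywhere. Its $\rho$ is positive and increasing, so $\zeta_U$ is bounded at $-\infty$. It is independent of $U'$, since $U'(0)=\zero$.

By \eqref{cone}, $\zeta_U$ has $q_k\ge c$ and $\rho_k\to\infty$ at $+\infty$. The solutions tempered at $+\infty$ are spanned by $U'$ and $\zeta_U(-\cdot)$. For these, $q\to0$ and $\rho$ is bounded at $+\infty$; for $U_1'/U_1$ this is Harnack's inequality. The remaining assertions follow.
\end{proof}

Let $P=\partial_\sigma S$ and $Q(x)=\partial_\sigma[S^\sigma(x+\ell(\sigma))]$. Both are even and grow at most linearly, and $P$ and $Q(\cdot-x_m)$ solve $\Lin_Sh=0$. With $\dot\ell=d\ell/d\sigma$, periodicity gives
\begin{equation}\label{PQ}
P(x)=Q(x-x_m)-(2m+1)\dot\ell\,S'(x)\qquad\text{for all }m\in\mathbb Z .
\end{equation}
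By \eqref{nocone}, the components of $P(0)$ have the same sign, and their sum is $1$. Taking $m=-1$ and $x=0$ in \eqref{PQ}, we get
\begin{equation}\label{Qend}
|Q(\ell)|=1,\qquad Q'(\ell)=-\dot\ell\,S''(0).
\end{equation}
In particular $Q(0)\neq\zero$, and we put $\hat Q=Q/|Q(0)|$.

\begin{lemma}\label{lem:Q}
For $\sigma\le\sigma_0$ and $|x|\le\ell+2$,
\[
|Q(x)|\le Ce^{-(\mu-\eps)(\ell-|x|)},\qquad|\hat Q(x)|\le Ce^{(\mu+\eps)|x|}.
\]
Moreover, $|\dot\ell|\le C/\sigma$ and $|Q(0)|\ge ce^{-(\mu+\eps)\ell}$.
\end{lemma}

\begin{proof}
It suffices to prove the two displayed bounds on $[0,\ell]$. The equation then extends them to $|x|\le\ell+2$ and to $Q'$. The last two bounds follow from \eqref{Qend} and $|S''(0)|\ge c\sigma$.

Suppose that $\max_{[0,\ell]}e^{(\mu-\eps)(\ell-x)}|Q(x)|\to\infty$ along a sequence $\sigma\to0$, the maximum being attained at $z$. If $z$ stays bounded, $Q/|Q(z)|$ converges to a nonzero even tempered solution of $\Lin_Uh=0$, against Lemma \ref{lem:pulse}. Otherwise, $Q(z+\cdot)/|Q(z)|$ converges to a nonzero solution of $\Lin_\zero h=0$ with $|h|\le e^{(\mu-\eps)x}$ for $x<x_*:=\lim(\ell-z)$. If $x_*$ is finite, also $h(x_*)=\zero$. Since $h=e^{x\sqrt J}h(0)$, this is impossible whether $x_*$ is finite or not.

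Suppose next that $\max_{[0,\ell]}e^{-(\mu+\eps)x}|\hat Q(x)|\to\infty$, the maximum being attained at $z$. Then $z\to\infty$, and we obtain $h=e^{x\sqrt J}h(0)\ne0$ with $|h|\le e^{(\mu+\eps)x}$ for $x<x_*$. For small $\eps$, this forces three things: $a\ne2$, $h(0)$ is an eigenvector for the larger eigenvalue of $J$, and $x_*<\infty$. By \eqref{Qend}, $h'(x_*)$ is parallel to $\lim S''(0)/\sigma=J\lim S(0)/\sigma$. So $\lim S(0)/\sigma$ is such an eigenvector too. But the eigenvector is $(a-2,-b)$ if $a>2$, against $S\ge\zero$, and it is $(0,1)$ if $a<2$, against $S_2\le CS_1$.
\end{proof}

Fix a smooth function $\varsigma$ with $\varsigma=0$ on $(-\infty,0]$ and $\varsigma=1$ on $[1,\infty)$. Let $\Theta=\varsigma\hat Q$. Then $\Lin_S[\Theta(\cdot-x_m)]$ is supported in $[x_m,x_m+1]$ and is bounded uniformly in $\sigma$.

\begin{lemma}\label{lem:inverse}
Let $\sigma\le\sigma_0$ and $N\ge1$. Let $\omega>0$ be such that $\log\omega$ is $(\mu-\eps)$-Lipschitz. For each continuous $g$ on $[0,2N\ell]$ there are unique $h$ and $c_0,\dots,c_{N-1}$ with
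\[
\Lin_S\Big(h+\sum_mc_m\Theta(\cdot-x_m)\Big)=g,\qquad h'(0)=h'(2N\ell)=\zero,\qquad h_1'(x_m)=0\ \ (0\le m<N).
\]
With $C$ independent of $\sigma$, $N$ and $\omega$, they satisfy
\[
\sup\frac{|h|}\omega+\max_m\frac{|c_m|}{\omega(x_m)}\le C\sup\frac{|g|}\omega .
\]
\end{lemma}

\begin{proof}
The problem is a square linear system for $h(0)$ and the $c_m$, so it is enough to prove the estimate. Suppose that it fails along a sequence $\sigma\to0$. Centre at a point, or a peak, where the larger term on the left is attained, and normalise by that value.

If the distance to the peaks tends to infinity, we obtain a nonzero tempered solution of $\Lin_\zero h=0$ on $\R$, after reflection if an endpoint remains in view. This is impossible.

Otherwise we obtain a pulse $U$, a nonzero even limit $\hat Q_\infty$ of $\hat Q$, and a pair $(h,c)\ne0$ such that $h$ is tempered at both ends, $h_1'(0)=0$ and $\Lin_U(h+c\varsigma\hat Q_\infty)=0$. By Lemma \ref{lem:pulse},
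\[
h+c\varsigma\hat Q_\infty=s_1U'+s_2\zeta_U .
\]
Note that $\Lin_Uh=0$ for $x\ge1$. If $s_2\ne0$, then $c\hat Q_\infty/s_2$ is strictly in the cone at some point. So is one of $\pm Q$ for small $\sigma$, against \eqref{nocone}. Hence $s_2=0$. Then $c\hat Q_\infty$ is even and tempered, so $c=0$. Finally, $h_1'(0)=0$ gives $s_1=0$, a contradiction.
\end{proof}

For an even continuous $g$ on a bounded symmetric interval, extend $g/\omega$ as a constant up to a trough. We let $\mathcal R_0g$ be the even extension of $h+\sum c_m\Theta(\cdot-x_m)$. Then $\Lin_S\mathcal R_0g=g$.

\subsection{Following the path}

We now centre the habitat at the origin, so that it is $(-X,X)$ with $X=L/2$. The next lemma turns a right inverse of $\Lin_S$ into an exact transfer between two steady states.

Let $I$ be a compact symmetric interval with $L\le|I|\le5L$. Given continuous even weights $0<\omega_1,\omega_2\le1$, let $\mathcal G$ be the space of even continuous $\R^2$-valued functions on $I$, with norm $\max_k\sup|g_k|/\omega_k$.

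\begin{lemma}\label{lem:track}
Let $S,\tilde S$ be even steady states with values in $[0,1]^2$. Let $\mathcal H$ be a Banach space and let $K,\Lambda\ge1$. Assume the following.
\begin{enumerate}
\item There are $j$-linear maps $Z_j,\mathcal N_j$ from $\mathcal H$ to $\mathcal G$, with $\|Z_j\|\le\Lambda K^j$ and $\|\mathcal N_j\|\le K^j$, such that the series $Z(h)=S+\sum_{j\ge1}Z_j(h,\dots,h)$ and $\mathcal N(h)=\sum_{j\ge2}\mathcal N_j(h,\dots,h)$ satisfy, in distributions,
\[
Z(h)''+f(Z(h))=\Lin_SZ_1h+\mathcal N(h).
\]
\item There is a linear map $\mathcal R:\mathcal G\to\mathcal H$ with $\Lin_SZ_1\mathcal R=\mathrm{Id}$ and $\|\mathcal R\|\le K$.
\item $\tilde S=Z(D)$ for some $D$ with $\eta:=\|D\|\le K^{-3}/100$.
\item If $h=sD+\mathcal Rg$ with $s\in[0,1]$ and $\|\mathcal Rg\|\le\eta$, then $|Z(h)-S|\le1$, and the values of $Z(h)$ on $\partial I$ are at distance at least $e^{-L^2}$ from $\R^2\setminus\mathcal K$.
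\end{enumerate}
Then, for $L$ large depending only on $a$ and $b$, $S$ can be steered exactly to $\tilde S$ on $I$ by admissible controls, in a time at most $C\Lambda K^2L^6$.
\end{lemma}

\begin{proof}
Let $n=\lceil L^3\rceil$ and $\varrho=16\Lambda K^2n$. Convolve a step function with $n$ smooth bumps of width $C\varrho$. This gives an integer $\tau\le Cn\varrho$ and a smooth $\chi:[0,\tau]\to[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[\tau-1,\tau]$, with $|\chi^{(j)}|\le\varrho^{-j}$ for $j\le n$. For $N\le n$ put
\[
[g]_N=\sup_t\sum_{j=0}^N\frac{\varrho^j}{j!}\|\partial_t^jg(t)\| .
\]
By Leibniz's rule, multilinear bounds carry over to these norms. Also $[\chi]_N\le3$ and $[\partial_tg]_{N-1}\le(n/\varrho)[g]_N$.

For a smooth $\mathcal G$-valued function $g$, set $h=\chi D+\mathcal Rg$ and
\[
\mathcal Tg=\partial_tZ(h)+\chi\mathcal N(D)-\mathcal N(h).
\]
Since $\Lin_SZ_1D=-\mathcal N(D)$, the residual of $Z(h)$ in \eqref{coop} is exactly $\mathcal Tg-g$.

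If $[g]_N\le\eta/K$, then $[h]_N\le4\eta$. On this ball, summing the series shows that $Z-S$ is bounded by $8\Lambda K\eta$, with Lipschitz constant $4\Lambda K$, and that $\mathcal N$ is bounded by $32K^2\eta^2$, with Lipschitz constant $24K^2\eta$. Hence, for two such functions $g,\tilde g$,
\[
[\mathcal Tg]_{N-1}\le\frac\eta{2K}+38K^2\eta^2\le\frac\eta K,\qquad[\mathcal Tg-\mathcal T\tilde g]_{N-1}\le\tfrac12[g-\tilde g]_N .
\]
Take $g=\mathcal T^{n-1}0$. The residual of $Z(t):=Z(h(t))$ then has norm at most $2^{1-n}$. All the iterates vanish on $[0,1]$ and on $[\tau-1,\tau]$, so $Z(t)$ equals $S$ on the first interval and $\tilde S$ on the second.

On each $[j,j+1]$, let $\bar v^j$ be the exact solution with the initial and boundary values of $Z$. Then $|\bar v^j-Z|\le C2^{-n}$. By induction, Lemma \ref{lem:local} steers the state $\bar v^{j-1}(j)$ to $\bar v^j(j+1)$, staying within $Ce^{CL^2}2^{-n}<e^{-L^2}$ of $Z$. The boundary values are admissible by assumption 4. On the last interval, $\bar v^{\tau-1}\equiv\tilde S$.
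\end{proof}

We call $\mathcal H=\mathcal G$, $Z(h)=S+h$, $\Lambda=1$ the \emph{linear ansatz}. It satisfies assumption 1 with a bounded $K$ for any weights, because $B_k(h,h)$ contains the factor $h_k$.

From here on, $F\lesssim G$ means $F\le e^{C'\eps L}G$ for all large $L$, where $C'$ is independent of $\eps$. Powers of $L$ and constants depending on $\eps$ are thereby absorbed. Let $\sigma_1$ be the largest $\sigma\le\sigma_0$ with $\ell(\sigma)=L$. For $\sigma\in[\sigma_1,\sigma_0]$ we have $\ell\le L$, and \eqref{shape} gives $e^{-\mu\ell}\lesssim\sigma\lesssim e^{-\mu\ell}$. Put
\[
d=X-\ell,\qquad d_+=\max\{d,0\}.
\]
Thus $d$ is the depth of the two innermost peaks.

\begin{proposition}\label{prop:step}
For large $L$ and each $\sigma\in[\sigma_1,\sigma_0]$, there is $\theta\in[e^{-CL},1]$ with the following property. If $\sigma\le\tilde\sigma\le\min\{(1+\theta)\sigma,\sigma_0\}$, then $S=S^\sigma$ can be steered to $\tilde S=S^{\tilde\sigma}$ on $(-X,X)$, by admissible controls, in a time
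\[
\lesssim\theta\exp\big(\min\{\gamma d_+,2\mu\ell\}\big).
\]
\end{proposition}

\begin{proof}
In each case we apply Lemma \ref{lem:track} with $K\lesssim1$, and $\theta$ contains a factor $e^{-C'\eps L}$ with $C'$ large. By Lemma \ref{lem:Q}, the half-period $\tilde\ell$ of $\tilde S$ satisfies $|\tilde\ell-\ell|\le C\theta$. We may assume $\ell\ge2$.

\medskip
\emph{Step 1. Motion by mutual attraction: $\gamma d>2(\mu-\eps)\ell$.}
Here it suffices to obtain a time $\lesssim\theta e^{2\mu\ell}$. Let $I=[-X',X']$, where $X'$ is the first peak with $X'\ge X$. We steer on $I$ and take the traces at $\pm X$ as controls. They are admissible by comparison. Choose
\[
\omega_1=\omega_2=\omega=e^{-2\mu\ell+(\mu-\eps)r(x)} .
\]
Let $\chi_m$ be a partition of unity made of translates of one even function, with $\chi_m$ supported in $|x-x_m|\le\ell+1$ and bounded in $C^2$ uniformly. Let $\mathcal H$ consist of the pairs $(\psi,h)$ with $h\in\mathcal G$ and $\psi_{-1-m}=-\psi_m\in\R$, where $m$ ranges over the peaks in $I$. Its norm is $\max|\psi_m|+\|h\|$. Set
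\[
Z(\psi,h)=Z^\psi+h,\qquad Z^\psi=\sum_m\chi_mS(\cdot+\psi_m).
\]

The steady equation is polynomial and $f(\zero)=\zero$, so Cauchy's estimates give $|S^{(j)}|\le C^{j+1}j!\,(|S|+|S'|)$ pointwise. This bounds the $Z_j$, with $\Lambda=e^{2\mu\ell}$. The function $(Z^\psi)''+f(Z^\psi)$ vanishes except within distance $1$ of the troughs. There $|S|+|S'|\le C\sigma\lesssim\omega$, and only two of the $\psi_m$ occur at each point. The other nonlinear terms are $2B(Z^\psi-S,h)+B(h,h)$. So assumption 1 holds with $K\lesssim1$, and
\[
Z_1(\psi,h)=h+\sum_m\psi_m\chi_mS' .
\]

Let $\|g\|\le1$. The coefficients in $\mathcal R_0g$ satisfy $|c_j|\le Ce^{-2\mu\ell}$. On the support of $\chi_m$, the function $\Theta(\cdot-x_j)$ vanishes if $j>m$, and is $\lesssim e^{\mu r}$ if $j=m$. If $j<m$, \eqref{PQ} gives
\[
\Theta(x-x_j)=\hat Q(x-x_m)-2(m-j)\frac{\dot\ell}{|Q(0)|}S'(x).
\]
By Lemma \ref{lem:Q}, the first term is $\lesssim e^{\mu r}$, and $|\dot\ell|/|Q(0)|\lesssim e^{2\mu\ell}$. Collecting the multiples of $S'$ into $\psi_m$, we write $\mathcal R_0g=Z_1\mathcal Rg$ with $\|\mathcal R\|\lesssim1$. This is assumption 2.

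Finally, $\tilde S=Z(D)$ for $D=(\psi,h)$ given by
\[
\psi_m=(2m+1)(\ell-\tilde\ell),\qquad h=\sum_m\chi_m\int_\sigma^{\tilde\sigma}Q^{s}\big(\cdot-(2m+1)\tilde\ell\big)\,ds,
\]
where $Q^s$ is $Q$ at the parameter $s$. Lemma \ref{lem:Q} gives $\|D\|\lesssim\theta$. The value $S(X')$ is at a fixed distance from $\R^2\setminus\mathcal K$, and $|Z(\psi,h)-S|\le C\|(\psi,h)\|$. So $\theta=e^{-C'\eps L}$ ensures assumptions 3 and 4. The time is $\lesssim e^{2\mu\ell}\lesssim\theta e^{2\mu\ell}$.

\medskip
\emph{Step 2. Preparations for the case $\gamma d\le2(\mu-\eps)\ell$.}
Now $X\le3\ell$, and $d\le\ell$ if $\gamma=2\mu$. We use the linear ansatz on $I=[-X,X]$, with $D=\tilde S-S$. Each transfer takes a time $\lesssim1$, so we must show that $\theta=e^{-\gamma d_+-C'\eps L}$ is allowed. By \eqref{shape}, \eqref{PQ} and Lemma \ref{lem:Q},
\begin{equation}\label{Dbound}
|D|\lesssim\theta e^{-\mu r}\ \text{ on }I,\qquad|\hat Q(s)|\lesssim e^{\mu s}\ \text{ for }0\le s\le2\ell .
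\end{equation}
On $[0,X]$, only the term $m=0$ of the sum in $\mathcal R_0$ is present. So, for
\[
\omega_1=\omega_2=\omega=\exp\big(-(\mu-\eps)\min\{X-|x|,d_+\}\big),
\]
extended by $1$ beyond $X$, we have
\begin{equation}\label{R0}
\|\mathcal R_0\|\lesssim1,\qquad\|D\|\lesssim\theta e^{\mu d},
\end{equation}
whatever the sign of $d$.

We also need a homogeneous solution with which to adjust boundary values. Let $\zeta$ be the even solution of $\Lin_S\zeta=0$ with $\zeta(0)=(1,0)$. It is in the cone for $x\ge0$. Put $n_0=(|\rho|+|q|)(\ell)$, so that $n_0\ge1/S_1(0)\gtrsim e^{\mu_1\ell}$. By \eqref{cone}, $q_1(\ell+\frac12)\ge cn_0$. With \eqref{shape}, we obtain
\begin{equation}\label{zeta}
\begin{aligned}
\zeta_1(x)&\ge S_1(x)/S_1(0)\gtrsim e^{\mu_1x}&&\text{on }[0,\ell+1],\\
\zeta_1(x)&\ge cn_0S_1(x)\int_{\ell+1/2}^xS_1^{-2}\gtrsim n_0e^{\mu_1(x-\ell)}&&\text{on }[\ell+1,3\ell].
\end{aligned}
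\end{equation}

\medskip
\emph{Step 3. The case $a<2$, with $\gamma=2\mu$ or $d\le1$.}
Take $\mathcal R=\mathcal R_0$. By Lemma \ref{lem:shape}, both components of $S(X)$ and $\tilde S(X)$ are $\gtrsim e^{-\mu|d|}$ and at most $1-c$. By \eqref{R0}, assumptions 3 and 4 hold for $\theta=e^{-2\mu d_+-C'\eps L}$. This is what is required if $\gamma=2\mu$, and also if $d\le1$.

\medskip
\emph{Step 4. The case $a\ge2$.}
Here $\mu=1\le\mu_1$. Since $\int_0^{3\ell}|S|\le C$, Gronwall's lemma gives $|\zeta(x)|\lesssim e^{\mu_1x}$ on $[0,X]$. By \eqref{zeta}, $|\zeta|/\zeta_1(X)\lesssim\omega$. Thus
\begin{equation}\label{fix}
\mathcal Rg=\mathcal R_0g-\frac{(\mathcal R_0g)_1(X)}{\zeta_1(X)}\,\zeta
\end{equation}
is a right inverse of norm $\lesssim1$ whose first component vanishes at $\pm X$.

In assumption 4, the first component of the boundary value is now a convex combination of $S_1(X)$ and $\tilde S_1(X)$, so it lies in $[e^{-CL},1-c]$. If $M=1$, the second component has a margin $\gtrsim e^{-|d|}$, and $\theta=e^{-2d_+-C'\eps L}$ is allowed. If $M>1$, it has a fixed margin, and $\theta=e^{-d_+-C'\eps L}$ is allowed.

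\medskip
\emph{Step 5. The remaining case: $M>1$, $5/4<a<2$ and $1\le d\le2(\mu-\eps)\ell$.}
Here $\gamma=1$ and $\frac12<\mu=\mu_1<1$. The two species now need different weights. With $s=(|x|-\ell)_+$, take
\[
\omega_1=e^{\mu s-d},\qquad\omega_2=e^{s-d}.
\]
Let $\|g\|\le1$. Solve $\Lin_Sh=g$ on $[-\ell,\ell]$ by Lemma \ref{lem:inverse} with a constant weight, so that $|h|+|h'|\le Ce^{-d}$ there. Continue $h$ to $I$ as the solution of the Cauchy problem. The quantities
\[
H_1=e^{-\mu s}(\mu|h_1|+|h_1'|),\qquad H_2=e^{-s}(|h_2|+|h_2'|)
\]
satisfy, for $0<s<d$,
\[
H_1'\le C|S|H_1+CS_1e^{(1-\mu)s}H_2+e^{-d},\qquad H_2'\le C|S|H_2+Ce^{-(1-\mu)s}H_1+e^{-d}.
\]
By \eqref{shape} and $d\le2(\mu-\eps)\ell$,
\[
S_1e^{(1-\mu)s}\le C\big(e^{-(2\mu-1-\eps)s}+e^{s-d}\big).
\]
For $\eps<2\mu-1$, all the coefficients therefore have bounded integrals over $(0,d)$. Gronwall's lemma gives $\|h\|\le CL$.

We have $|\zeta|\le n_0$ on $[0,\ell]$ and $|\zeta'(\ell)|\le Cn_0$, so the same estimate gives $\|\zeta\|\le Cn_0e^d$. By \eqref{zeta}, $\zeta_1(X)\gtrsim n_0e^d\omega_1(X)$. Hence \eqref{fix}, with $h$ in place of $\mathcal R_0g$, again defines a right inverse of norm $\lesssim1$ whose first component vanishes at $\pm X$. The second component has a fixed margin because $M>1$. By \eqref{Dbound}, $\|D\|\lesssim\theta e^d$, so $\theta=e^{-d-C'\eps L}$ is allowed.
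\end{proof}

The two ends of the path are traversed quickly.

\begin{lemma}\label{lem:ends}
For large $L$, admissible controls steer $\zero$ to $S^{\sigma_1}$, and $S^{\sigma_0}$ to $v^*$, in times bounded by a power of $L$.
\end{lemma}

\begin{proof}
On $[-X,X]$, the state $S=S^{\sigma_1}$ is uniformly small, since $r\ge L/2$. Apply the constant control $S(X)$. Then $\zero\le v\le S$, and \eqref{stable} gives $|S-v|\le Ce^{-ct}$. At time $L^3$, Lemma \ref{lem:local} completes the transfer. The controls are admissible because $S(X)\ge e^{-CL}\one$.

For $\sigma\in[\sigma_0,\sigma^*]$, the states $S^\sigma$ stay in a compact subset of $(0,1)^2$. Their periods are bounded above and below, and $|\partial_\sigma S^\sigma|\le CL$ on $[-X,X]$. We claim that $\Lin_S$ has a right inverse of norm at most $CL^4$ in the supremum norm.

Extend $g$ by zero and sample $(h,h')$ once per period. The equation $\Lin_Sh=g$ becomes a recursion $H_{m+1}=\mathsf MH_m+G_m$ in $\mathbb C^4$. It has $O(L)$ steps, with $\|\mathsf M\|\le C$ and $|G_m|\le C\|g\|_\infty$. Triangularise $\mathsf M$ by a unitary matrix. Solve the four scalar recursions in turn, forwards if the eigenvalue has modulus at most one and backwards otherwise. Each costs a factor $CL$. Taking the real and even part proves the claim.

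Lemma \ref{lem:track} now applies with the linear ansatz, $\omega_k=1$, $K=CL^4$ and steps of size $cL^{-13}$ in $\sigma$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:time} and \ref{thm:depth}}

\emph{Lower bounds.} Let $T$ be as in the definition of $T_\alpha(L)$. Since $w^*$ can be maintained once it is reached, we may take $T'\ge\bar T:=\max\{T,1\}$. Apply Theorem \ref{thm:decay} with $\vartheta=w_1^*$. Either $\bar T$ lies beyond the range of that theorem, or $w_1^*\le C\bar T^{\nu/\beta}e^{-\nu\alpha L}$. Thus
\[
\bar T\ge c\exp\Big(L\min\Big\{\beta\alpha,\frac{\beta\nu}{\beta+2\nu}\Big\}\Big).
\]
Letting $L\to\infty$, and then $\nu\uparrow\mu$ and $\beta\uparrow\gamma$, gives the lower bound in Theorem \ref{thm:depth}. The lower bound in Theorem \ref{thm:time} follows, because $T_{\min}\ge T_{1/2}$ and $\alpha^*<1/2$.

\medskip
\emph{Upper bounds.} Go from $\zero$ to $S^{\sigma_1}$ by Lemma \ref{lem:ends}, then to $S^{\sigma_0}$ by finitely many applications of Proposition \ref{prop:step}, and then to $v^*$ by Lemma \ref{lem:ends}. The values of $\theta$ that are used add up to at most $1+2\log(\sigma_0/\sigma_1)\le CL$. Since $d+\ell=L/2$,
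\[
\min\{\gamma d_+,2\mu\ell\}\le\gamma\alpha^*L .
\]
So $T_{\min}(L)\lesssim e^{\gamma\alpha^*L}$. Letting $\eps\to0$ proves Theorem \ref{thm:time}. Since $T_\alpha\le T_{\min}$, it also proves Theorem \ref{thm:depth} for $\alpha\ge\alpha^*$.

For $\alpha<\alpha^*$, make one of the steps end at the first $\sigma\ge\sigma_1$ for which $d=\alpha L$. This value is smaller than $\sigma_0$ for large $L$. Up to that point $d\le\alpha L$, so the elapsed time is $\lesssim e^{\gamma\alpha L}$. The state then has a peak at depth $\alpha L$, where $y_1>w_1^*$ by Proposition \ref{prop:path}, and the trajectory continues to $v^*$. Hence $T_\alpha(L)\lesssim e^{\gamma\alpha L}$, and we let $\eps\to0$. \qed

\section{Conclusions and perspectives}

\noindent\textbf{Discussion of the results.}
For $1<a<b$, on a long interval initially occupied by the resident, we have found the following.
\begin{itemize}
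\item Coexistence can be reached, but only after an exponentially long time. The rate is fixed by the linearisation at the initial state and by whether overstocking is allowed.
\item On the exponential scale, the time needed to reach the depth $\alpha^*L$ is already the whole waiting time. Without overstocking, this depth is a quarter of the habitat.
\item Overstocking the resident lowers the rate exactly when $a>5/4$. The size of the allowance $M-1>0$ does not affect the rate.
\end{itemize}
The results are asymptotic, with $a$, $b$ and $M$ fixed. The constants come from compactness arguments, so they give no numerical bound for a specific length, such as the one simulated in \cite{AZ}.

\medskip
\noindent\textbf{Perspectives.}
We have not identified the subexponential factor in $T_{\min}(L)$. The resonances at $a=2$, and at $a=5/4$ when $M>1$, may produce powers of $L$. For $a>5/4$, the jump of the rate at $M=1$ suggests studying allowances $M-1$ that are exponentially small in $L$. It would also be of interest to find the rate when the species have different diffusion and reproduction coefficients, or when only one of them is controlled.

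\end{document}
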